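# When Lifted n-step MIR Inequalities Describe the Single-node Capacitated Flow Polyhedron with Divisible Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pochet and Wolsey [Discrete Applied Mathematics 59 (1995) 57–74] studied three sets with divisible capacities. They found the convex hulls of two of them and gave partial results for the third, a single-node flow set $Z$ with an integer capacity variable on each of $N$ arcs. Kianfar [Discrete Applied Mathematics 160 (2012) 1567–1582] recovered their inequalities by n-step mixed integer rounding (MIR) and gave a sufficient condition for n-step MIR to define a facet for conv$(Z)$. We extend these results in two directions. For arbitrary capacities, with steps chosen among the capacities under the usual n-step MIR conditions, we find all facet-defining liftings of the n-step MIR inequality and obtain a necessary and sufficient version of Kianfar's condition. For any number of divisible capacities, we prove that the lifted and trivial inequalities describe conv$(Z)$ if and only if the digits of the right-hand side satisfy a simple condition. This condition holds, in particular, when no digit is zero. With $m$ divisible capacity values, the lifted inequalities can be separated in $O(m^2N)$ operations. For divisible instances that violate the digit condition, we give a finite description whose parameters solve small linear systems.

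*Key words:* n-step mixed integer rounding, partition inequality, capacitated flow set, lifting, convex hull, separation

## 1. Introduction

Let $J=\{1,\ldots,N\}$ be a set of arcs, and let $b,C_1,\ldots,C_N$ be positive numbers. We study the single-node capacitated flow set

$$Z=\Big\{(x,y)\in\mathbb Z_+^N\times\mathbb R_+^N:\ \sum\nolimits_{j\in J}y_j\le b,\quad y_j\le C_jx_j\ \text{ for } j\in J\Big\}.$$

It models a node of a network in which capacity is bought in modules. We call the capacities *divisible* if the distinct capacities smaller than $b$ form a chain under divisibility. In that case we also write $Z_d$ for $Z$.

Pochet and Wolsey [14] introduced partition inequalities for $Z_d$ and for two simpler sets with divisible coefficients: an integer knapsack set and a flow set with one flow variable. For the simpler sets these inequalities give the convex hull. For $Z_d$ they obtained valid inequalities and a polynomial optimization algorithm. Kianfar [9] showed that all these partition inequalities come from the n-step MIR functions of Kianfar and Fathi [10]. He also proved that n-step MIR gives facets without divisibility. His result for $Z$ [9, Theorem 18] is a sufficient facet condition, and does not determine the convex hull.

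Klabjan and Nemhauser [11] obtained families of facets for flow sets with integer variable upper bounds. The closest complete descriptions are due to Agra and Constantino, for integer single-node flow sets with constant bounds [1] and with two capacity values [2]. Wolsey and Yaman [16] extended the hull results of [14] to continuous knapsack sets with divisible capacities, and Chen and Dai [6] gave separation algorithms for those sets. There the continuous variables have constant bounds, and their coefficients in nontrivial facets are 0 or 1 after scaling. Luo and Kianfar [12] used n-step MIR for multi-module network design. We know of no published explicit description of conv$(Z_d)$ for three or more capacity values.

Our main result determines exactly when n-step MIR functions, with steps among the capacities, give such a description. Let $c_1<\cdots<c_m$ be the distinct capacities of $Z_d$ that are smaller than $b$ and do not divide $b$. Put $r_k=b\bmod c_k$ and $s_k=c_k-r_k$. We call $b$ *regular* if

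$$r_{k+1}\ge c_k\quad\text{for every } k<m \text{ with } s_k>s_1. \tag{1}$$

Theorem 14 shows that the trivial inequalities and the *lifted* n-step MIR inequalities (10) describe conv$(Z_d)$ if and only if $b$ is regular. In that case it also lists all nontrivial facets. The lifted inequalities may have flow coefficients strictly between 0 and 1. Such coefficients are needed whenever $m\ge2$ (Corollary 15).

Three further results accompany this theorem.

- For arbitrary capacities and admissible steps, we find all facet-defining liftings of the n-step MIR inequality (Theorem 4). This gives an exact version of [9, Theorem 18] (Corollary 5).
- For divisible capacities and every $b$, we give a finite description of the convex hull (Theorem 10). Its parameters are specified by linear systems and are not in closed form.
- For divisible capacities, we separate the lifted inequalities in $O(m^2N)$ operations (Theorem 16).

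The lifting technique is not new. It is superadditive lifting [15, 8, 3], applied to pairs of flow and capacity variables as in [7, 5, 11]. We also use the classical greedy structure of divisible knapsacks [13, 14]. The main new ingredients are the completeness argument in Lemma 12 and the obstruction in Lemma 13.

Section 2 fixes notation and reviews n-step MIR. Section 3 treats arbitrary capacities, Sections 4 and 5 treat divisible capacities, and Section 6 concludes.

## 2. Brief review

### 2.1. The set $Z$

Put $U_j=\min\{C_j,b\}$. Replacing $C_j$ by $U_j$ does not change $Z$. The *trivial inequalities* are

$$0\le y_j\le U_jx_j\quad(j\in J),\qquad \sum\nolimits_{j\in J}y_j\le b. \tag{2}$$

The set conv$(Z)$ is a full-dimensional polyhedron with recession cone $\{x\ge0,\ y=0\}$. A facet is *nontrivial* if no inequality in (2) defines it.

We regard $x_j$ as a number of modules on arc $j$. A *splitting* of a point of $Z$ gives each module on arc $j$ a load in $[0,U_j]$, so that these loads sum to $y_j$. A module is *full* if its load is $U_j$.

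For an affine function $\varphi(w)=pw-f$, write $\varphi[x,y]=py-fx$. Every linear inequality has the form

$$\sum\nolimits_{j\in J}\varphi_j[x_j,y_j]\le\pi_0. \tag{3}$$

Under any splitting, its left-hand side is the sum of the values $\varphi_j(w)$ over all modules, where $j$ is the arc and $w$ the load of the module. A point of $Z$ is *tight* if it satisfies the inequality under discussion at equality.

### 2.2. n-step MIR inequalities for $Z$

We number the steps $0<\alpha_1<\cdots<\alpha_n$ in increasing order, which reverses the order used in [9, 10]. Define

$$b_{n+1}=b,\qquad b_i=b_{i+1}\bmod\alpha_i,\qquad d_i=\lfloor b_{i+1}/\alpha_i\rfloor,\qquad \kappa_i=d_i+1,$$

and put $h_1=b_1$ and $h_{i+1}=\kappa_ih_i$. The steps are *admissible* if

$$\alpha_n<b,\qquad b_1>0,\qquad \kappa_i\alpha_i\le\alpha_{i+1}\quad(i<n). \tag{4}$$

These are the conditions imposed on the steps in [9, Theorem 18]. On $\mathbb R_+$ the n-step MIR function is $\mu=\mu_n$, where

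$$\mu_0(u)=u,\qquad \mu_i(u)=h_i\lfloor u/\alpha_i\rfloor+\mu_{i-1}\big(\min\{u\bmod\alpha_i,\ b_i\}\big). \tag{5}$$

By induction, $\mu_i(b_{i+1})=h_{i+1}$, and $\mu_i$ is continuous and piecewise linear with slopes 0 and 1. Moreover,

$$\mu_i(u)=\min\{\mu_{i-1}(u),h_i\}\ \text{ for } u<\alpha_i,\qquad \mu(\alpha_i)=h_i,\qquad h_i=h_1+\sum\nolimits_{k<i}d_kh_k. \tag{6}$$

We use one result from the literature: *for admissible steps, $\mu$ is subadditive* ([10]; see [9, Section 2.2]). Hence

$$F(u)=u-\mu(u)$$

is superadditive and nondecreasing, and $F(0)=0$.

A *base* is a set $B=\{j_1,\ldots,j_n\}$ of $n\ge1$ arcs whose capacities $\alpha_i=C_{j_i}$ are admissible steps. For $B\subseteq S\subseteq J$, the n-step MIR inequality of [9, (68)] is

$$\sum\nolimits_{j\in S}\big(y_j-\mu(U_j)x_j\big)\le F(b). \tag{7}$$

## 3. Lifted n-step MIR for $Z$

In this section the capacities are arbitrary and admissible steps are fixed. We study inequalities of the form

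$$\sum\nolimits_{j\in J}\varphi_j[x_j,y_j]\le F(b). \tag{8}$$

### 3.1. Preliminary lemmas

**Lemma 1.** *If $\varphi_j\le F$ on $[0,U_j]$ for all $j$, then (8) is valid for $Z$. In that case, in any splitting of a tight point, every load $w$ on arc $j$ satisfies $\varphi_j(w)=F(w)$.*

*Proof.* The left-hand side is at most the sum of $F(w)$ over all modules. The loads sum to at most $b$, so this sum is at most $F(b)$. At a tight point both estimates are equalities. □

The next lemma uses the same points as the facet proofs in [4, 9].

**Lemma 2.** *Let $B$ be a base and $w\in[0,b]$. Some point of $Z$ supported on $B$ has total flow at most $b-w$ and satisfies $\sum_i(y_{j_i}-h_ix_{j_i})\ge F(b)-F(w)$.*

*Proof.* We claim that for $0\le i\le n$ and $0\le w\le b_{i+1}$ there are $z\in\mathbb Z_+^i$ and $s\ge0$ with

$$\sum\nolimits_{k\le i}\alpha_kz_k+s\ge b_{i+1}-w,\qquad \sum\nolimits_{k\le i}h_kz_k+s=h_{i+1}-\mu_i(w).$$

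For $i=0$ take $s=b_1-w$. For $i\ge1$, apply the claim for $i-1$ to $\min\{w\bmod\alpha_i,b_i\}$, and set $z_i=d_i-\lfloor w/\alpha_i\rfloor$. The two relations follow from $b_{i+1}=d_i\alpha_i+b_i$ and (5).

Now use the claim for $i=n$. Put $x_{j_k}=z_k$ and send a total flow of $\min\{\sum_k\alpha_kz_k,\ b-w\}\ge b-w-s$. The resulting value is at least $b-w-\mu(b)+\mu(w)$. □

A *corner* is a number $w(q)=b_1+\sum_iq_i\alpha_i$ with integers $0\le q_i\le d_i$. In particular, each $b_i$ is a corner. Put $\tau_i=1-h_i/\alpha_i$ and define

$$\psi_0(w)=0,\qquad \psi_i(w)=w-h_i\Big(1+\frac{w-b_i}{\alpha_i}\Big)\quad(i=1,\ldots,n). \tag{9}$$

The slope of $\psi_i$ is $\tau_i$. By (4), $0<\tau_1\le\cdots\le\tau_n<1$.

**Lemma 3.**

(i) *The corners are ordered lexicographically in $(q_n,\ldots,q_1)$, and $F(w(q))=\sum_iq_i\alpha_i\tau_i$.*

(ii) *Every point of $(0,b)$ at which the slope of $F$ increases is a corner.*

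(iii) *Each $\psi_i$ is at most $F$ on $[0,b]$. For $i=0$, equality holds on $[0,b_1]$. For $i\ge1$, it holds at $b_i,\ b_i+\alpha_i,\ \ldots,\ b_i+d_i\alpha_i=b_{i+1}$.*

*Proof.* (i) We have $b_1+\sum_{k<i}q_k\alpha_k\le b_i<\alpha_i$. This gives the order and, by (5), $\mu(w(q))=h_1+\sum_iq_ih_i$.

(ii) Suppose the slope of $\mu_i$ drops at $u\in(0,b_{i+1})$. By (5), $u\bmod\alpha_i$ is either $b_i=b_1+\sum_{k<i}d_k\alpha_k$ or a point of $(0,b_i)$ at which the slope of $\mu_{i-1}$ drops. Also $\lfloor u/\alpha_i\rfloor\le d_i$. The claim follows by induction on $i$.

(iii) The case $i=0$ follows from $F(b_1)=0$ and monotonicity. For $i\ge1$, part (i) gives

$$F(w(q))-\psi_i(w(q))=\sum_{k<i}(d_k-q_k)\alpha_k(\tau_i-\tau_k)+\sum_{k>i}q_k\alpha_k(\tau_k-\tau_i)\ge0,$$

with equality at the stated points. Also $\psi_i(0)<0=F(0)$. By (ii), $F-\psi_i$ attains its minimum over $[0,b]$ at 0 or at a corner. □

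### 3.2. All facet-defining liftings

An *edge for arc $j$* is an affine function that is at most $F$ on $[0,U_j]$ and equals $F$ at two or more points of that interval. Thus the edges are the affine pieces of the convex envelope of $F$ on $[0,U_j]$.

**Theorem 4.** *Let $B$ be a base, and let $\varphi_{j_i}(w)=w-h_i$ for $i=1,\ldots,n$.*

(i) *Inequality (8) is valid for $Z$ if and only if $\varphi_j\le F$ on $[0,U_j]$ for every $j\notin B$.*

(ii) *It defines a facet for conv$(Z)$ if and only if $\varphi_j$ is an edge for arc $j$ for every $j\notin B$.*

*Proof.* (i) Since $\mu\le h_i$ on $[0,\alpha_i]$, Lemma 1 gives sufficiency. For necessity, add to the point of Lemma 2 one module with load $w\in[0,U_j]$ on arc $j$. Validity gives $\varphi_j(w)\le F(w)$.

(ii) Suppose (8) is valid, and that for some $j\notin B$ the function $\varphi_j$ meets $F$ in at most one point of $[0,U_j]$. By Lemma 1, all tight points satisfy $x_j=0$ if there is no such point, and $y_j=wx_j$ if $w$ is the only one. Neither equation is a multiple of (8), so (8) is not a facet.

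Conversely, suppose all these functions are edges. Let $\sum_j\chi_j[x_j,y_j]=\chi_0$ hold at all tight points, and write $\chi_{j_i}(w)=p_iw-f_i$. By (6), the following points supported on $B$ are tight:

- the point with $d_i$ full modules on arc $j_i$ for every $i$;
- for each $k$, any point with total flow $b$ in which $x_{j_i}=0$ for $i<k$, $x_{j_k}=\kappa_k$, and $x_{j_i}=d_i$ for $i>k$.

In points of the second kind the installed capacity exceeds $b$. Arcs $j_k$ and $j_n$ both have modules, because $d_n\ge1$. If $k<n$, flow can therefore be shifted between these two arcs. Hence all $p_k$ have a common value $p$.

Comparing the two kinds of points gives $f_k=pb_1+\sum_{i<k}d_if_i$. By (6), $f_k=ph_k$, and then $\chi_0=pF(b)$.

Finally, let $j\notin B$ and let $w\in[0,U_j]$ satisfy $\varphi_j(w)=F(w)$. The point constructed in (i) is tight, so $\chi_j(w)=p\varphi_j(w)$. This holds for two values of $w$, and hence $\chi_j=p\varphi_j$. □

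**Corollary 5.** *Let $B$ be a base and $B\subseteq S\subseteq J$. Inequality (7) defines a facet for conv$(Z)$ if and only if, for every $j\in S\setminus B$, the function $\mu$ is constant on some interval $[U_j-\varepsilon,U_j]$ with $\varepsilon>0$.*

*Proof.* The zero function is an edge for every arc. The function $w-\mu(U_j)$ is an edge for arc $j$ exactly when $\mu(w)=\mu(U_j)$ for some $w\in[0,U_j)$. □

The sufficient condition of [9, Theorem 18] places $U_j$ in the interior of an interval on which $\mu$ is constant. It excludes, for example, a second arc of capacity $\alpha_n$.

Although $F$ may have exponentially many pieces, its edges are easy to list.

**Proposition 6.** *If $U_j\le b_1$, the only edge for arc $j$ is zero. Otherwise, let $w(\bar q)$ be the largest corner not exceeding $U_j$. The breakpoints of the convex envelope of $F$ on $[0,U_j]$ are then among $0,\ U_j,\ b_1,\ldots,b_n,\ w(\bar q)$ and the corners*

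$$w(d_1,\ldots,d_{i-1},\bar q_i-1,\bar q_{i+1},\ldots,\bar q_n)\qquad(\bar q_i\ge1).$$

*Proof.* The first statement follows from Lemma 3(iii). An interior breakpoint is the unique minimizer of $F(w)-pw$ on $[0,U_j]$ for some $p$. It is therefore a corner $w(q)$. On corners this objective equals $\sum_kq_k\alpha_k(\tau_k-p)$ plus a constant.

Suppose $q\ne\bar q$, and let $i$ be the last index at which they differ, so that $q_i<\bar q_i$. Without leaving $[0,U_j]$ we may change $q_1,\ldots,q_{i-1}$ freely, raise $q_i$ to $\bar q_i-1$, and lower any coordinate. If $\tau_i<p$, minimality makes $w(q)$ the displayed corner. Otherwise, let $k\le i$ be the first index with $\tau_k\ge p$. Uniqueness of the minimizer gives $q=(d_1,\ldots,d_{k-1},0,\ldots,0)$, that is, $w(q)=b_k$. □

**Example 1.** Take the data of [9, Example 3]: $C=(6,17,20,25,48)$, $b=56$ and $B=\{1,3\}$. Then $h_1=4$, $h_2=12$ and $F(b)=20$. The other arcs have the following edges.

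| Capacity | Edges |
|---|---|
| 17 | $0,\ \ (w-4)/3,\ \ w-12$ |
| 25 | $0,\ \ (w-4)/3,\ \ (w-8)/2,\ \ w-16$ |
| 48 | $0,\ \ (w-4)/3,\ \ (2w-12)/5,\ \ (w-12)/2$ |

This base gives 48 facets, of which four have the form (7). One of the others is

$$(y_1-4x_1)+(y_2-12x_2)+(y_3-12x_3)+(y_4-16x_4)+\tfrac12(y_5-12x_5)\le20.\qquad\square$$

## 4. Special case of $Z_d$: the convex hull

From now on the capacities are divisible, and $c_k,r_k,s_k$ are as in Section 1. Put $r_0=s_0=0$ and $r_{m+1}=b$. The sequences $r_k$ and $s_k$ are nondecreasing, and they are positive for $k\ge1$.

Arc $j$ has *level* $L$ if $C_j=c_L$, and it is *large* if $C_j\ge b$. The remaining arcs are *small*. The capacity of a small arc is a proper divisor of $b$ and of every $c_k$.

### 4.1. Closed form of the lifted inequalities

Every nonempty $A\subseteq\{1,\ldots,m\}$ gives admissible steps $\{c_k:k\in A\}$, whose remainders $b_i$ are the numbers $r_k$, $k\in A$. The steps of every base arise in this way. With $\mu$ and $\psi_i$ defined by these steps, the *lifted n-step MIR inequality* for $A$ is

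$$\sum_{j\in J}\max\big\{0,\ \psi_1[x_j,y_j],\ \ldots,\ \psi_n[x_j,y_j],\ y_j-\mu(U_j)x_j\big\}\le b-\mu(b). \tag{10}$$

It stands for the linear inequalities obtained by choosing one term from each maximum. All of them are valid by Lemmas 1 and 3.

**Lemma 7.** *Every edge for arc $j$ is one of $\psi_0,\ldots,\psi_n$ and $w-\mu(U_j)$. If $U_j<b$ and $F(U_j)>0$, then $F$ has slope 1 immediately to the left of $U_j$.*

*Proof.* Put $U=U_j$. The listed functions are at most $F$ on $[0,U]$. It therefore suffices to cover $[0,U]$ by intervals, for each of which some listed function equals $F$ at both endpoints. Lemma 3(iii) does this if $U\le b_1$ or $U=b$.

Otherwise choose $i$ with $b_i<U\le b_{i+1}$. The functions $\psi_0,\ldots,\psi_{i-1}$ take care of $[0,b_i]$. If $U\le\alpha_i$, put $v=b_i$. Then $\mu(U)\le h_i=\mu(v)$. If $U>\alpha_i$, then $U=(q+1)\alpha_i$ with $1\le q\le d_i$, and we put $v=b_i+q\alpha_i$. The function $\psi_i$ takes care of $[b_i,v]$, and subadditivity gives $\mu(U)\le(q+1)h_i=\mu(v)$.

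In both cases $v<U$ and $\mu$ is constant on $[v,U]$. Hence $F(w)=w-\mu(U)$ on that interval. □

### 4.2. A description for every right-hand side

For $g\in\mathbb R^m$ and $t\ge0$, define

$$V(t)=\sum\nolimits_{k=1}^m g_k\lfloor t/c_k\rfloor.$$

If $g\ge0$, then $V$ is superadditive and nondecreasing. Each arc receives a set of test loads:

$$\Lambda_j=\begin{cases}\{0,C_j\}&\text{if $j$ is small},\\ \{r_0,\ldots,r_L\}\cup\{c_L-s_0,\ldots,c_L-s_L\}&\text{if $j$ has level $L$},\\ \{r_0,\ldots,r_{m+1}\}&\text{if $j$ is large.}\end{cases}$$

For $w\in\Lambda_j$ put $H_j(w)=V(b)-V(b-w)$, with one exception: if $j$ is not large, then $H_j(C_j)=V(C_j)$. These quantities are linear in $g$. A prime will indicate that $g$ is replaced by $g'$.

**Lemma 8.** *If $g\ge0$ and*

$$\varphi_j(w)\le H_j(w)\qquad(j\in J,\ w\in\Lambda_j), \tag{11}$$

*then (3) is valid for $Z_d$ with $\pi_0=V(b)$.*

*Proof.* We first show that

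$$\varphi_j(w)+V(b-w)\le V(b)\qquad(0\le w\le U_j). \tag{12}$$

For a small arc, (11) gives $\varphi_j\le0$ on $[0,U_j]$, and (12) follows. For the other arcs, (12) holds on $\Lambda_j$ by (11) and superadditivity.

The function $\varphi_j(b-t)+V(t)$ is upper semicontinuous, so it has a largest maximizer $t$ on $I=[b-U_j,b]$. It suffices to prove $b-t\in\Lambda_j$. This is clear at the endpoints, so let $t$ be interior.

Some $c_k$ divides $t$, since otherwise the function is affine near $t$. Take the largest such $k$. For $i>k$ we have $\lfloor(t-c_k)/c_i\rfloor=\lfloor t/c_i\rfloor$. Consequently,

$$V(t-c_k)+V(t+c_k)\ge2V(t).$$

If both $t-c_k$ and $t+c_k$ were in $I$, then $t+c_k$ would also be a maximizer. So $t$ is the largest or the smallest multiple of $c_k$ in $I$.

For a large arc the smallest multiple is the endpoint 0, so $b-t=r_k$. For an arc of level $L>k$, we get $b-t=r_k$ or $b-t=c_L-s_k$. For an arc of level $L\le k$, we have $c_L\mid t$, so $b-t=r_L$. This proves (12).

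Now fix $x$. It suffices to check (3) at the vertices of the polytope in $y$ defined by (2). At a vertex, at most one $y_j$ is strictly between 0 and $U_jx_j$. So there is a splitting in which at most one module is neither empty nor full. If a large arc has a full module, then all other modules are empty.

Thus, apart from at most one exceptional module, every module is empty or is a full module on an arc that is not large. Let $w$ be the load of the exceptional module, or 0 if there is none. By (11), superadditivity and monotonicity, the other modules contribute at most $V(b-w)$. Now (12) completes the proof. □

**Lemma 9.** *Let (3) define a nontrivial facet for conv$(Z_d)$. There is a nonzero $g\ge0$ with the following properties.*

(i) *Condition (11) holds, and $\pi_0=V(b)$.*

(ii) *If $g_k>0$, then $\varphi_j(c_k)=V(c_k)$ for some arc $j$ of level $k$.*

(iii) *Put $K_j=\{w\in\Lambda_j:\varphi_j(w)=H_j(w)\}$. Suppose $g'\in\mathbb R^m$ vanishes wherever $g$ does, and affine functions $\varphi'_j$ satisfy $\varphi'_j=H'_j$ on $K_j$ for all $j$. Then $(g',\varphi')=\lambda(g,\varphi)$ for some $\lambda\in\mathbb R$.*

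*Proof.* Write $\varphi_j(w)=p_jw-f_j$. The recession cone gives $f_j\ge0$.

Since the facet is nontrivial, some tight point has total flow less than $b$. At this point every arc with $p_j>0$ has $y_j=U_jx_j$, since otherwise $y_j$ could be increased. Delete all modules of nonpositive value. We obtain a tight point $P$ with total flow less than $b$. It consists of full modules of positive value on arcs that are not large.

Every small arc has $\varphi_j(C_j)\le0$. Otherwise choose a small arc of least capacity with $\varphi_j(C_j)>0$. Both $b$ and all loads in $P$ are multiples of $C_j$. One more full module on arc $j$ then fits into $P$, and the new point violates (3).

Define successively

$$g_k=\max\Big\{0,\ \max_{j\text{ of level }k}\varphi_j(c_k)-\sum\nolimits_{i<k}g_i\,c_k/c_i\Big\}.$$

Then (ii) holds, and $\varphi_j(C_j)\le V(C_j)$ for every arc that is not large. Evaluating (3) at $P$ gives $\pi_0\le V(b)$.

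By induction, $V(c_k)$ is the value of a collection of full modules of total load at most $c_k$. Indeed, use one module if $g_k>0$. If $g_k=0$, use $c_k/c_{k-1}$ copies of the preceding collection, or the empty collection when $k=1$. Expanding $t$ greedily in $c_m,\ldots,c_1$ now gives a collection of value $V(t)$ and load at most $t$. Validity of (3) yields $\pi_0\ge V(b)$ and $\varphi_j(w)+V(b-w)\le\pi_0$ for $0\le w\le U_j$. This proves (i).

If $g=0$, then $\pi_0=0$, $\varphi_j(0)\le0$ and $\varphi_j(U_j)\le0$. Then (3) is a nonnegative combination of the inequalities $0\le y_j\le U_jx_j$, which contradicts nontriviality.

For (iii), the pairs $(g\pm\varepsilon g',\varphi\pm\varepsilon\varphi')$ satisfy the hypotheses of Lemma 8 for small $\varepsilon>0$. They give two valid inequalities whose average is the facet (3). Hence $\varphi'=\lambda\varphi$ for some $\lambda$. If $g_k>0$, then (ii) gives $V'(c_k)=\lambda V(c_k)$. If $g_k=0$, then $g'_k=0$. Induction on $k$ gives $g'=\lambda g$. □

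Consider the following homogeneous linear equations in $g$: the equations $g_k=0$, and the collinearity equations

$$(w_3-w_2)H_j(w_1)-(w_3-w_1)H_j(w_2)+(w_2-w_1)H_j(w_3)=0$$

for $w_1<w_2<w_3$ in $\Lambda_j$. There are $O(m^4)$ distinct equations. Let $\mathcal G$ consist of the vectors $g\ge0$ with $\sum_kg_k=1$ that span the solution space of some subsystem. The size of $\mathcal G$ is bounded in terms of $m$ alone.

**Theorem 10.** *For divisible capacities and every $b$, conv$(Z_d)$ is described by (2) and the inequalities $\sum_j\varphi_j[x_j,y_j]\le V(b)$ in which $g\in\mathcal G$ and each $\varphi_j$ is an affine piece of the lower convex hull of $\{(w,H_j(w)):w\in\Lambda_j\}$.*

*Proof.* Validity is Lemma 8. Take a nontrivial facet and scale it so that the vector $g$ of Lemma 9 has sum 1.

If some $K_j$ had at most one element, we could take $g'=0$, a nonzero $\varphi'_j$ vanishing on $K_j$, and zero functions on the other arcs. This contradicts Lemma 9(iii). So every $\varphi_j$ is a piece of the lower hull.

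Now take the equations $g_k=0$ that $g$ satisfies, and the collinearity equations for all triples in the sets $K_j$. The vector $g$ solves this subsystem. Any solution $g'$ admits functions $\varphi'_j$ as in Lemma 9(iii), and hence is a multiple of $g$. Thus $g\in\mathcal G$. □

### 4.3. Lifted n-step MIR gives conv$(Z_d)$ exactly when $b$ is regular

For $g\in\mathbb R^m$ put $\sigma_0=E_0=0$ and

$$\sigma_k=\sum\nolimits_{i\le k}g_i/c_i=V(c_k)/c_k,\qquad E_k=V(c_k)-V(r_k)\qquad(1\le k\le m).$$

Since $\lfloor r_k/c_i\rfloor=(r_k-r_i)/c_i$ for $i\le k$, we have

$$V(r_{k+1})-V(r_k)=\sigma_k(r_{k+1}-r_k)\qquad(0\le k\le m) \tag{13}$$

and $E_k=\sigma_ks_k+\sum_{i\le k}g_ir_i/c_i$. The latter identity gives

$$E_L-E_k-\sigma_L(s_L-s_k)=\sum_{i=k+1}^{L}g_i\,\frac{r_i+s_k}{c_i}\qquad(0\le k\le L\le m). \tag{14}$$

Let $T_L=\{k:0\le k<L,\ s_k<s_{k+1}\}\cup\{L\}$. For each value among $s_0,\ldots,s_L$, this set contains the largest index $k\le L$ at which that value occurs.

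**Lemma 11.** *Let $g\in\mathbb R^m$. For every arc $j$ that is not small, $H_j(r_k)=V(r_k)$ for the loads $r_k$ listed in $\Lambda_j$. If $b$ is regular and $j$ has level $L$, then also*

$$H_j(c_L-s_k)=V(c_L)-E_k\qquad(k\in T_L).$$

*In that case $H_j$ depends only on $g_1,\ldots,g_L$.*

*Proof.* The first statement follows from $\lfloor b/c_i\rfloor-\lfloor(b-r_k)/c_i\rfloor=\lfloor r_k/c_i\rfloor$. It gives the second statement for $k=L$, because $c_L-s_L=r_L$. The case $k=0$ holds by definition.

Let $1\le k<L$ with $s_k<s_{k+1}$, and put $w=c_L-s_k$. We compute $\lfloor b/c_i\rfloor-\lfloor(b-w)/c_i\rfloor$.

- For $i\le k$ it equals $c_L/c_i-c_k/c_i+\lfloor r_k/c_i\rfloor$, because $b-w=(b-r_k)+c_k-c_L$.
- For $k<i\le L$ it equals $c_L/c_i$, because $r_i+s_k<c_i$.
- For $i>L$ it equals 0. Indeed $s_L>s_1$, so (1) gives $w<c_L\le r_{L+1}\le r_i$.

Multiplying by $g_i$ and summing gives $V(c_L)-E_k$. □

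**Lemma 12.** *If $b$ is regular, every nontrivial facet for conv$(Z_d)$ can be scaled to have the form (8), with $\varphi_{j_i}(w)=w-h_i$ on some base $B$.*

*Proof.* Take $g$ and the sets $K_j$ from Lemma 9. Since $g\ne0$, we have $E_m>0$. Scale the inequality and $g$ so that $\max_{k\ge1}E_k/s_k=1$. By (14), the sequence $E_k$ is nondecreasing. If $\sigma_k>0$, then (14) also gives $\sigma_ks_k<E_k\le s_k$. Thus $\sigma_k<1$ for all $k$. Let

$$A=\{k\ge1:\ E_k=s_k,\ g_k>0\}.$$

Define $g'$ by $g'_k=0$ for $k\notin A$ and $E'_k=s_k$ for $k\in A$. This determines $g'$, because $E_k$ involves only $g_1,\ldots,g_k$ and has coefficient 1 on $g_k$. We will apply Lemma 9(iii) to $g'$.

*Step 1: if $E_k=s_k$, then $E'_k=s_k$. Moreover, $A\ne\emptyset$.*

The first claim is clear for $k=0$ and for $k\in A$. For any other $k$ with $E_k=s_k$ we have $g_k=0$, and (14) gives

$$s_k-s_{k-1}\le E_k-E_{k-1}=\sigma_k(s_k-s_{k-1}).$$

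Since $\sigma_k<1$, it follows that $s_k=s_{k-1}=E_{k-1}$. Applying (14) to $g'$ gives $E'_k=E'_{k-1}$, and induction proves the claim. Since $s_1>s_0$, the same argument shows that the least $k\ge1$ with $E_k=s_k$ belongs to $A$.

*Step 2: for each arc $j$, some affine function $\varphi'_j$ agrees with $H'_j$ on $K_j$.*

If $j$ is small or has level below $\min A$, then $H'_j=0$ (by Lemma 11 in the second case), and we take $\varphi'_j=0$. So assume that $j$ is large or has level $L\ge\min A$. Let $p$ be the slope of $\varphi_j$.

By (13), the points $(r_k,V(r_k))$ form a convex polygonal line with slopes $\sigma_k$. Since $g\ge0$ and $g'$ vanishes wherever $g$ does,

$$\sigma_k=\sigma_l\quad\text{implies}\quad\sigma'_k=\sigma'_l. \tag{15}$$

We use the values of $H_j$ and $H'_j$ from Lemma 11 throughout.

(I) *Arc $j$ is large, or $p<\sigma_L$.* Then $K_j$ contains only loads $r_k$. For a large arc this holds by definition. For level $L$, (14) shows that each test load $w>r_L$ satisfies

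$$H_j(w)\ge V(r_L)+\sigma_L(w-r_L)>\varphi_j(w).$$

Between the least and the greatest element of $K_j$, the polygonal line has constant slope $p$. By (13) and (15), the polygonal line for $g'$ has constant slope there too. So $\varphi'_j$ exists.

(II) *$p=\sigma_L$.* By (13) and (14), all points $(w,H_j(w))$ lie on or above the line of slope $\sigma_L$ through $(r_L,V(r_L))$. Since $\varphi_j(r_L)\le V(r_L)$, the points with $w\in K_j$ lie on this line. Take

$$\varphi'_j(w)=V'(r_L)+\sigma'_L(w-r_L).$$

If $r_k\in K_j$, the polygonal line has slope $\sigma_L$ on $[r_k,r_L]$, and (13) and (15) give $\varphi'_j(r_k)=H'_j(r_k)$. If $c_L-s_k\in K_j$ with $k\in T_L$, the right-hand side of (14) vanishes. Then $g_i=g'_i=0$ for $k<i\le L$, and (14) for $g'$ gives the required equality.

In the remaining cases $p>\sigma_L$. By (13), no load smaller than $r_L$ then lies in $K_j$. So every element of $K_j$ has the form $c_L-s_k$, where $k$ maximizes $E_k-ps_k$ over $T_L$. As $E_k$ is nondecreasing, this $k$ also maximizes it over $\{0,\ldots,L\}$.

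(III) *$\sigma_L<p<1$.* Let $a$ be the largest element of $A$ not exceeding $L$. If $s_k<s_a$, then

$$E_k-ps_k\le(1-p)s_k<(1-p)s_a=E_a-ps_a.$$

Hence each maximizer $k\in T_L$ has $s_k\ge s_a$, and therefore $k\ge a$. Now $g'_i=0$ for $a<i\le L$. By (14) for $g'$, the function $\varphi'_j$ displayed in (II) again agrees with $H'_j$ on $K_j$.

(IV) *$p\ge1$.* Here $E_k-ps_k\le E_k-s_k\le0$, with equality for $k=0$. Every maximizer therefore has $E_k=s_k$, and Step 1 gives $E'_k=s_k$. We take

$$\varphi'_j(w)=V'(c_L)-(c_L-w),$$

which has slope 1.

*Step 3: identification of the base.*

Lemma 9(iii) gives $(g',\varphi')=\lambda(g,\varphi)$. For $k\in A$ we have $E'_k=s_k=E_k>0$, so $\lambda=1$. In particular, the support of $g$ is $A$.

For each $k\in A$, choose an arc $j$ as in Lemma 9(ii). It satisfies $\varphi_j(c_k)=V(c_k)$ and $\varphi_j(r_k)\le V(r_k)$, so its slope is at least $E_k/s_k=1$. It thus falls under case (IV), and $\varphi_j=\varphi'_j$ has slope exactly 1. Hence also $\varphi_j(r_k)=V(r_k)$.

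The chosen arcs form a base $B=\{j_1,\ldots,j_n\}$. Writing $\varphi_{j_i}(w)=w-f_i$, we have

$$f_i=\alpha_i-V(\alpha_i)=b_i-V(b_i).$$

Because the support of $g$ is $A$, (13) gives $V(b_1)=0$ and $V(b_{i+1})=V(b_i)+d_iV(\alpha_i)$. Thus $f_1=b_1$ and $b_{i+1}-V(b_{i+1})=\kappa_if_i$. By induction $f_i=h_i$. Finally, $\pi_0=V(b)=b-h_{n+1}=F(b)$. □

When regularity fails, three arcs already produce a facet of another kind.

**Lemma 13.** *Let $Z'$ have three arcs with divisible capacities $c<c'<c''<b$. Put $r=b\bmod c$, $r'=b\bmod c'$, $s=c-r$ and $s'=c'-r'$. Suppose that $r>0$, $s<s'$ and $b\bmod c''=r'$. Let $D=\lfloor b/c''\rfloor$, $\eta=r(1-s/s')$ and*

$$\varphi_1(w)=w-\frac rs(c-w),\qquad \varphi_2(w)=w-\frac r{s'}(c'-w),\qquad \varphi_3(w)=w+\eta-\frac rs(c''-w).$$

*Then $\sum_{j=1}^3\varphi_j[x_j,y_j]\le b-r+\eta D$ defines a facet for conv$(Z')$.*

*Proof.* We apply Lemma 8 with $V(t)=c\lfloor t/c\rfloor+\eta\lfloor t/c''\rfloor$. Then $V(b)=b-r+\eta D$ and $\varphi_j(C_j)=V(C_j)$ for each $j$. Every test load $w$ other than 0 and $C_j$ is congruent to $r$ modulo $c$. For such a load,

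$$H_j(w)-w=\begin{cases}-r&\text{if } w\le r',\\ \eta-r&\text{if } w>r'.\end{cases}$$

Each function $\varphi_j(w)-w$ is increasing, so it suffices to check the largest such load in each range.

In the first range, $\varphi_1(r)-r=\varphi_2(r')-r'=-r$. Also $\varphi_3(r')-r'\le-r$, because $\eta<r$ and $c''-r'\ge2s$. These estimates give $\varphi_j(0)<0$ as well. The second range occurs only for $j=2,3$. Its largest load is $C_j-s$, where $\varphi_j(w)-w=\eta-r$. Hence the inequality is valid.

Put $d=\lfloor r'/c\rfloor$. The following points are feasible and tight.

| Point | Full modules on arcs 1, 2, 3 | Additional module |
|---|---|---|
| $P_1$ | $d,\ \ 0,\ \ D$ | none |
| $P_2$ | $d,\ \ 0,\ \ D$ | arc 1, load $r$ |
| $P_3$ | $0,\ \ 0,\ \ D$ | arc 2, load $r'$ |
| $P_4$ | $d+1,\ \ 0,\ \ D-1$ | arc 3, load $c''-s$ |
| $P_5$ | $d+1,\ \ c''/c'-1,\ \ D-1$ | arc 2, load $c'-s$ |
| $P_6$ | $d+1+(c''-c')/c,\ \ 0,\ \ D-1$ | arc 2, load $c'-s$ |

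Suppose $\sum_j\chi_j[x_j,y_j]=\chi_0$ holds at all six points. The pairs $(P_1,P_2)$, $(P_1,P_3)$ and $(P_5,P_6)$ give

$$\chi_1(r)=0,\qquad \chi_2(r')=d\,\chi_1(c),\qquad \chi_2(c')=(c'/c)\,\chi_1(c).$$

So the number $\chi_1(c)$ determines $\chi_1$ and $\chi_2$. The pair $(P_1,P_5)$ then determines $\chi_3(c'')$, the pair $(P_1,P_4)$ determines $\chi_3(c''-s)$, and $P_1$ determines $\chi_0$. The equation is therefore unique up to scaling. □

We can now prove the main result.

**Theorem 14.** *For divisible capacities, the following are equivalent.*

(a) *The right-hand side $b$ is regular.*

(b) *The nontrivial facets for conv$(Z_d)$ are exactly those of Theorem 4, obtained by choosing a base and an edge for each remaining arc.*

(c) *The polyhedron conv$(Z_d)$ is described by (2) and the inequalities (10) for all nonempty $A\subseteq\{1,\ldots,m\}$.*

*Proof.* The facets of Theorem 4 have a positive right-hand side and a nonzero coefficient on some $x_j$, so they are nontrivial. Hence Lemma 12 and Theorem 4 show that (a) implies (b). Lemma 7 and the validity of (10) show that (b) implies (c).

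Suppose that (c) holds and (a) fails. Choose $k<m$ with $s_k>s_1$ and $r_{k+1}<c_k$. Then $k>1$ and $r_{k+1}=r_k$. Choose three arcs with capacities $c_1,c_k,c_{k+1}$ and number them 1, 2, 3. They define a set $Z'$ as in Lemma 13.

Setting the variables of all other arcs to zero gives the face conv$(Z')$ of conv$(Z_d)$. The facet of Lemma 13 is therefore a positive multiple of the restriction of a linear inequality in (c). It is nontrivial, so this inequality comes from (10) for some $A$. Let $F$ belong to this $A$. The functions chosen on the three arcs are $\nu\varphi_1,\nu\varphi_2,\nu\varphi_3$ for some $\nu>0$.

The tight point $P_5$ has full modules on arcs 1 and 2. By Lemma 1, $F(C_j)=\nu\varphi_j(C_j)>0$ for $j=1,2$. By Lemma 7, $F$ has slope 1 just to the left of $C_j$. Since $\nu\varphi_j\le F$ there, the slope of $\nu\varphi_j$ is at least 1. Every function in (10) has slope at most 1. Consequently

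$$\nu(1+r/s)=1=\nu(1+r/s'),$$

which contradicts $r>0$ and $s<s'$. □

**Remark 1.** For $m\ge1$, write $b=r_1+\sum_k\delta_kc_k$ with digits $\delta_k=\lfloor r_{k+1}/c_k\rfloor$. For $k<m$ we have $s_{k+1}-s_k=(c_{k+1}/c_k-1-\delta_k)c_k$. Condition (1) thus says that a digit may be zero only if all lower digits take their largest possible values. It holds when no digit is zero, and for every $b$ when $m\le2$.

We can also determine when the original partition inequalities suffice.

**Corollary 15.** *The partition inequalities of [14] and the inequalities (2) describe conv$(Z_d)$ if and only if $m=0$, or $m=1$ and there is no large arc.*

*Proof.* After scaling, the flow coefficients of a partition inequality are 0 or 1 [9, (69)]. Suppose $m\ge1$ and some arc $j$ has $C_j>c_1$. Take a base consisting of one arc of capacity $c_1$. Since $r_1+c_1\le U_j$, Lemma 3 shows that $\psi_1$ is an edge for arc $j$. Theorem 4 then gives a facet with flow coefficients 1 and $\tau_1\in(0,1)$, which is neither trivial nor a partition inequality.

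In the remaining cases $b$ is regular. If $m=0$, there is no nontrivial facet. If $m=1$ and no arc is large, small arcs have only the zero edge, and arcs of level 1 have the edges 0 and $w-r_1$. By Theorem 14 the nontrivial facets are $\sum_{j\in S}(y_j-r_1x_j)\le b-r_1\lceil b/c_1\rceil$, where $S$ is a nonempty set of arcs of level 1. These are partition inequalities with one block. □

**Example 2.** Let $C=(2,4,8)$. For $b=13$ the remainders are $(1,1,5)$, so $b$ is regular. The seven inequalities (10), together with (2), give the convex hull. For $b=9$ the remainders are $(1,1,1)$, and (1) fails at $k=2$. Lemma 13 gives the facet

$$3(y_1-x_1)+2(y_2-x_2)+3y_3-11x_3\le13,$$

which is not implied by (2) and (10). □

## 5. Separation of lifted n-step MIR for $Z_d$

Let $m\ge1$, and let $(\bar x,\bar y)$ satisfy (2). Arcs with $\bar x_j=0$ contribute nothing to (10), so we discard them. For the others put $u_j=\bar y_j/\bar x_j$. Let $t_j$ be the largest $k\le m$ with $r_k\le u_j$ and $c_k\le C_j$, or 0 if there is none.

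For $1\le k<l\le m+1$ define

$$\kappa_{kl}=\Big\lceil\frac{r_l}{c_k}\Big\rceil,\qquad \gamma_{kl}=\sum_{j:\,k\le t_j<l}\bar x_j\min\Big\{1+\frac{u_j-r_k}{c_k},\ \Big\lceil\frac{C_j}{c_k}\Big\rceil,\ \kappa_{kl}\Big\}.$$

Put $R_{m+1}=1$ and $R_k=\max_{l>k}\{\kappa_{kl}R_l-\gamma_{kl}\}$ for $k=m,\ldots,1$.

**Theorem 16.** *Over all nonempty $A$, the largest difference between the left- and right-hand sides of (10) at $(\bar x,\bar y)$ is*

$$\sum_j\bar y_j-b+\max_{1\le k\le m}\Big\{r_kR_k-\sum_{j:\,t_j<k}\bar x_j\min\{u_j,r_k\}\Big\}.$$

*A maximizing inequality can be found in $O(m^2N)$ arithmetic operations. When $b$ is regular, this solves the separation problem for conv$(Z_d)$.*

*Proof.* Fix $A$ and put $e_i(w)=w-\psi_i(w)$. The difference in question is

$$\sum_j\bar y_j-b+h_{n+1}-\sum_j\bar x_jM_j,\qquad M_j=\min\{\mu(U_j),e_0(u_j),\ldots,e_n(u_j)\}.$$

By Lemma 3(iii), $\min_le_l$ equals $e_i$ on $[b_i,b_{i+1}]$, where $b_0=0$. This function is increasing and takes the value $h_{i+1}$ at $b_{i+1}$.

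For a given arc $j$, let $i$ be the number of elements of $A$ not exceeding $t_j$. Then $u_j\ge b_i$. We claim that

$$M_j=\begin{cases}\min\{u_j,b_1\}&\text{if } i=0,\\ h_i\min\{1+(u_j-b_i)/\alpha_i,\ \lceil C_j/\alpha_i\rceil,\ \kappa_i\}&\text{if } i\ge1.\end{cases} \tag{16}$$

Put $\alpha_{n+1}=b$, and suppose first that $C_j<\alpha_{i+1}$. By (5) and (6), $\mu(U_j)$ equals $\min\{C_j,b_1\}$ if $i=0$, and $h_i\min\{C_j/\alpha_i,\kappa_i\}$ if $i\ge1$. In particular $\mu(U_j)\le h_{i+1}$. Either $u_j\le b_{i+1}$, or all $e_l(u_j)$ are at least $h_{i+1}$. In both cases $M_j=\min\{e_i(u_j),\mu(U_j)\}$, which is (16).

Suppose next that $C_j\ge\alpha_{i+1}$. Then $u_j\le b_{i+1}$ by the definition of $t_j$ (or by (2) if $i=n$), and $\mu(U_j)\ge h_{i+1}$. Hence $M_j=e_i(u_j)\le h_{i+1}$. This again is (16), since $\lceil C_j/\alpha_i\rceil\ge\kappa_i$ when $i\ge1$.

Write $A=\{k_1<\cdots<k_n\}$ and $k_{n+1}=m+1$. By (16), the arcs with $k_i\le t_j<k_{i+1}$ contribute $h_i\gamma_{k_ik_{i+1}}$ to $\sum_j\bar x_jM_j$. Also $h_1=r_{k_1}$ and $h_{i+1}=\kappa_{k_ik_{i+1}}h_i$. By backward induction, $R_k$ is the maximum of

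$$\frac1{h_1}\Big(h_{n+1}-\sum\nolimits_{i=1}^n h_i\gamma_{k_ik_{i+1}}\Big)$$

over the sets $A$ with least element $k$. This proves the formula.

There are $O(m^2)$ numbers $\gamma_{kl}$, and each takes $O(N)$ operations. Tracing the recursion back gives $A$, and the largest term for each arc in (10) gives the linear inequality. The last statement follows from Theorem 14. □

## 6. Conclusion

For arbitrary capacities, we determined all facet-defining liftings of the n-step MIR inequality on a base. This replaces the sufficient facet condition of [9] for $Z$ by an exact one. For any number of divisible capacities, the lifted and trivial inequalities describe conv$(Z_d)$ precisely when $b$ is regular, and a short recursion separates them.

When $b$ is not regular, Theorem 10 still gives a finite description, and Lemma 13 exhibits a facet outside the lifted n-step MIR family. We have not found a closed form for all facets in that case, and we make no convex hull claim for nondivisible capacities.
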